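# Distortion Tail Constraints without a Trusted Curator: The Exact $\sqrt{\log n/n}$ Term of the Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalantari, Kosut and Sankar found the least mutual-information leakage per row of a data release whose distortion has a complementary CDF below a function $g$. For step functions $g$, their mechanisms come within $O(\sqrt{\log n/n})$ of this limit. This paper determines how far that remainder can be improved when the $n$ rows belong to separate users, who may interact without limit through a coordinator. The optimal coefficient of $\sqrt{\log n/n}$ is found as a function of how much more the coordinator may learn than the public. The result covers every finite i.i.d. source and every regular $g$: one that equals 1 near the least feasible distortion, is absolutely continuous apart from finitely many jumps, and has a positive power-law exponent after each jump. The coefficient vanishes exactly when the coordinator's extra information rate reaches an explicit threshold. This threshold is positive, for example, for a nontrivial tail constraint on a doubly symmetric binary source. For that source and constraint, the coefficient is also found when order $\sqrt{n\log n}$ curators share the rows equally and communicate in public.

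## I. Introduction

Let $n$ users each hold one row $(X_i,Y_i)$ of an i.i.d. dataset, where $X_i$ is useful and $Y_i$ is private. A sequence $\hat X^n$ is to be published. Kalantari, Kosut and Sankar [1] studied the privacy-utility tradeoff

$$
\text{minimize }\ \tfrac1n I(Y^n;\hat X^n)\qquad\text{subject to }\ \mathbb P[d(X^n,\hat X^n)>D]\le g(D)\quad\forall D. \tag{1}
$$

They showed that its limit $L_g$ is attained by drawing a distortion level at random and then perturbing the rows independently. Nobody has to see another user's data. For step functions $g$, these mechanisms leak at most $L_g+O(\sqrt{\log n/n})$ per row [1, Lemma 1]. The second-order behavior was left open.

The logarithm enters through a safety margin chosen with Hoeffding's inequality, so one might expect interaction among the users to remove it. We show that in general it cannot, unless the party who runs the interaction learns $\Omega(n)$ more nats about $Y^n$ than the release reveals.

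### A. Contributions

- For every finite source and every regular $g$ (Definition 3), we find the optimal coefficient $C(\rho)$ of $\sqrt{\log n/n}$ when the coordinator may learn $\rho$ extra nats per row. The lower bound allows any number of rounds, and two rounds attain it. Only the jumps of $g$ contribute, with weights that depend on how fast $g$ falls just after them.
- We evaluate $C(0)$, which is also the coefficient when all communication is public. We also evaluate the least $\rho$ with $C(\rho)=0$.
- For the doubly symmetric binary source under one tail constraint, we find the coefficient for $m\sim\kappa\sqrt{n\log n}$ equal curators who communicate in public. It is positive for every $\kappa>0$ and tends to zero with $\kappa$.

### B. Related Work

The closest works are [1] and its precursor [2], which gives second-order bounds for memoryless and for unrestricted mechanisms under one tail constraint. When $X=Y$ and one party sees all rows, Kostina, Polyanskiy and Verdú [3] found a nonpositive correction of order $n^{-1/2}$ for that constraint. The recent refinements [4], [5] also concern a single encoder. Interactive privacy between two agents is studied to first order in [6].

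Liu, Heidari Advary and Li [7, Theorem 4] proved an achievability bound for variable-length noisy source coding with a $\sqrt{\log n/n}$ term governed by a conditional variance. A term of this order also occurs under long-term power constraints [8]. In [7] the encoder's observation is fixed. Here the protocol chooses adaptively what the coordinator observes, and our converse covers every such choice.

We use the standard fact that a transcript's probability factors over the users [9, Lemma 2.10]. It underlies the lower bounds for locally differentially private summation [9], [10], which are close in spirit to ours. The quantile construction used to evaluate $C(0)$ is known from fair regression [11], [12] and privacy-preserving signals [13]. Lemma 3 is a version of Cramér's change of measure. Randomizing the distortion level is taken from [1].

Section II sets up the problem, and Section III states the results. Section IV gives examples, and Section V contains the proofs.

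### C. Notation

Logarithms are natural, $H_b$ is binary entropy, and $\mathcal W_2$ is the quadratic Wasserstein distance. We write

$$
Z=(X,Y),\qquad \Xi=d(X^n,\hat X^n)=\frac1n\sum_i d(X_i,\hat X_i),\qquad \delta=\sqrt{\frac{\log n}{n}} .
$$

In single-letter expressions, $d$ denotes the random variable $d(X,\hat X)$.

## II. Problem Definition and Preliminaries

The rows $Z_i$ are i.i.d. with law $\mu$ and finite support $\mathcal Z$. The output alphabet $\hat{\mathcal X}$ is finite. The distortion takes values in $[D_{\min},D_{\max}]$, an interval of length $\Delta$. A mechanism is *feasible* if it satisfies the constraint in (1).

**Definition 1 (Protocol).** A coordinator draws a seed independent of the data. At each of finitely many steps, the seed and the earlier messages select a user. That user sends a discrete message, which may depend on the seed, the earlier messages, its own row and its own private randomness. The transcript $T$ consists of the seed and all messages, and $\hat X^n$ is a function of $T$. The *leakage* and the *trust rate* are

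$$
\ell_n=\tfrac1n I(Y^n;\hat X^n),\qquad \tau_n=\tfrac1n I(Y^n;T\mid \hat X^n).
$$

Thus $I(Y^n;T)=n(\ell_n+\tau_n)$. The users have no channels hidden from the coordinator. Every mechanism can be implemented with $\tau_n\le H(Y)$ by handing over all rows.

Given the seed, the probability of a message sequence is a product of one factor per user, each depending only on that user's row. Hence **the rows are independent given $T$**.

**Definition 2 (Single Letter Leakage).** For $D\ge\underline D=\mathbb E\min_{\hat x}d(X,\hat x)$, let $L(D)$ be the minimum of $I(Y;\hat X)$ over channels $P_{\hat X|Z}$ with $\mathbb Ed\le D$. Let $\overline D$ be the least zero of $L$. For $D\in[\underline D,\overline D]$, let $\mathcal O(D)$ be the set of optimal laws of $(Z,\hat X)$, and let $P_D^*$ be an optimal channel, chosen measurably in $D$.

The function $L$ is convex, and it is strictly decreasing on $[\underline D,\overline D]$. Every law in $\mathcal O(D)$ therefore has mean distortion exactly $D$.

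**Definition 3 (Regular Bound).** A non-increasing right-continuous $g:[D_{\min},D_{\max}]\to(0,1]$ is *regular* if the following hold.

1. The point $D_g=\inf\{D:g(D)<1\}$ lies in $(\underline D,\overline D)$.
2. The function $g$ is the sum of an absolutely continuous function and a step function with finitely many jumps.
3. At each of the jumps $D_1,\dots,D_k$ that lie below $\overline D$, the following limit exists in $(0,\infty]$:
$$
\alpha_j=\lim_{u\downarrow0}\frac{\log\big(g(D_j)-g(D_j+u)\big)}{\log u}.
$$

Let $p_j$ be the height of the jump at $D_j$. Put $\lambda_j=-L'(D_j-)$ and $\beta_j=\alpha_j/(1+\alpha_j)$. If $g$ is constant just after $D_j$, then $\alpha_j=\infty$ and $\beta_j=1$.

Let $\Theta\le\overline D$ be a random variable with $\mathbb P[\Theta>D]=g(D)$ for $D<\overline D$. The limit of (1) found in [1, Theorem 4] is $L_g=\mathbb EL(\Theta)$.

**Definition 4 (Trust-Deviation Region).** Let $\mathcal K(D)$ be the convex hull of the pairs

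$$
(r,\sigma)=\Big(I(Y;U\mid\hat X),\ \sqrt{\mathbb E\operatorname{Var}(d\mid\hat X,U)}\Big), \tag{2}
$$

over all $(Z,\hat X,U)$ with $U$ finitely valued and $P_{Z\hat X}\in\mathcal O(D)$.

Here $U$ is a hint that a user gives the coordinator about its own distortion. The set $\mathcal K(D)$ is compact, as shown in Section V-B.

## III. Main Results

### A. One Row per User

**Theorem 1.** *Let $g$ be regular and $\rho\ge0$. Define*

$$
C(\rho)=\min\Big\{\sum_{j=1}^k p_j\lambda_j\sqrt{\beta_j}\,\sigma_j\ :\ (r_j,\sigma_j)\in\mathcal K(D_j),\ \ \sum_{j=1}^k p_jr_j\le\rho\Big\}. \tag{3}
$$

*(a) Every sequence of feasible protocols with $\limsup\tau_n\le\rho$ satisfies*

$$
\ell_n\ge L_g+\big(C(\rho)+o(1)\big)\sqrt{\frac{\log n}{n}} .
$$

*(b) Equality is attained by such a sequence with two rounds and one message per user.*

*(c) The infimum of $\frac1nI(Y^n;T)$ over feasible protocols is $L_g+(C(0)+o(1))\sqrt{\log n/n}$.*

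*Proof sketch:* A nearly optimal mechanism puts only polynomially small probability on distortions just above $D_j$. Given $T$, the distortion is a sum of independent terms, so its mean must stay about $\sqrt{\beta_j\log n}$ standard deviations away from $D_j$. Reducing the standard deviation costs trust. For achievability, a short second round cancels the fluctuation that the coordinator can see. Details are in Section V-B.

**Theorem 2.** *Let $g$ be regular. Then $C(0)=\sum_jp_j\lambda_j\sqrt{\beta_j\,v(D_j)}$, where*

$$
v(D)=\min_{Q\in\mathcal O(D)}\ \frac12\sum_{\hat x,y,y'}Q(\hat x)\,Q(y|\hat x)\,Q(y'|\hat x)\,\mathcal W_2^2\big(Q_{d|y,\hat x},Q_{d|y',\hat x}\big). \tag{4}
$$

*Moreover, $C(\rho)=0$ if and only if*

$$
\rho\ge\rho^*:=\sum_jp_j\min_{Q\in\mathcal O(D_j)}I_Q(Y;d\mid\hat X).
$$

*If $X=Y$ and $k\ge1$, then $\rho^*>0$.*

*Proof sketch:* The best hint that costs no trust is the conditional quantile level of $d$. The cheapest hint that removes all the variance is $d$ itself. See Section V-C.

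**Remark 1.** The mechanisms of [1, Lemma 1] are protocols with $\tau_n\to0$. For a regular step function with $\rho^*>0$, their remainder therefore has the best possible order among all protocols with $\limsup\tau_n<\rho^*$.

### B. Many Rows per Curator

Now let $n=mb$, and replace the users in Definition 1 by $m$ curators who hold $b$ rows each. Consider the doubly symmetric binary source (DSBS): $Y$ is a uniform bit, and $X\oplus Y$ is an independent Bernoulli($q$) bit. The distortion is Hamming. For $q\ge0$ and $0<D<\frac12-q$, put

$$
p=q+D,\quad \lambda=\log\frac{1-p}{p},\quad \sigma_p=\sqrt{p(1-p)},\quad \sigma_q=\sqrt{q(1-q)} .
$$

Then $L(D)=\log2-H_b(p)$ by [1, Lemma 2].

**Theorem 3.** *For this source, let $0<\epsilon<1$ and $m/\sqrt{n\log n}\to\kappa\in(0,\infty)$. The infimum of $\frac1nI(Y^n;T)$ over protocols with $\mathbb P[\Xi>D]\le\epsilon$ is*

$$
(1-\epsilon)\Big[L(D)+\big(c(\kappa)+o(1)\big)\sqrt{\tfrac{\log n}{n}}\Big],
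$$

*where*

$$
c(\kappa)=\min_{0<s\le1}\big\{\lambda(s\sigma_p-\sigma_q)_++\kappa\,\psi(s)\big\},\qquad \psi(s)=\frac{s^2-1}{2}-\log s .
$$

*One round suffices.*

*Proof sketch:* By leaking $\psi(s)$ more nats, a curator can multiply the standard deviation of the Hamming distance between $Y^b$ and $\hat X^b$ by $s$. The randomness of $X^b\oplus Y^b$ absorbs part of what remains, and the rest requires a margin. Section V-D shows that no protocol does better.

**Remark 2.** The function $c$ is positive. It tends to $0$ as $\kappa\to0$ and to $\lambda(\sigma_p-\sigma_q)$ as $\kappa\to\infty$. The transition thus occurs when each curator holds order $\sqrt{n/\log n}$ rows.

### C. Auxiliary Result

The converse of Theorem 1 rests on the following lemma, proved in Section V-A. Let $\hat P$ be the joint type of $(Z^n,\hat X^n)$.

**Lemma 1.** *Let $g$ be regular, and consider feasible mechanisms with $\ell_n\le L_g+O(\delta)$. Let $T$ be any random variable given which the terms $d(X_i,\hat X_i)$ are independent, and put $V_T=n\operatorname{Var}(\Xi\mid T)$. Then $\Theta$ can be coupled with the mechanism so that*

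$$
\ell_n\ge L_g+\delta\sum_jp_j\lambda_j\sqrt{\beta_j}\ \mathbb E\big[\sqrt{V_T}\,\big|\,\Theta=D_j\big]-o(\delta), \tag{5}
$$

*and so that, given $\Theta=D_j$, the distance from $\hat P$ to $\mathcal O(D_j)$ tends to zero in probability.*

## IV. Illustration of Results

### A. Doubly Symmetric Binary Source

**Example 1.** Impose $\mathbb P[\Xi>D]\le\epsilon$ on the DSBS. A channel with distortion $D$ satisfies

$$
I(Y;\hat X)\ge\log2-H_b(\mathbb P[Y\ne\hat X])\ge\log 2-H_b(p).
$$

Equality forces $Y\oplus\hat X$ to be independent of $\hat X$, and forces $\hat X=X$ whenever $X\ne Y$. These conditions determine the optimal law. Given $\hat X$, with probability $1-p$ we have $Y=\hat X$ and $d=0$. Otherwise $d$ is Bernoulli($D/p$). Theorem 2 gives

$$
C(0)=(1-\epsilon)\lambda\sqrt{D(1-p)},\qquad \rho^*=(1-\epsilon)\big[H_b(D)-pH_b(D/p)\big]>0 .
$$

For mixtures of stationary memoryless mechanisms, apply Lemma 1 with $T$ equal to the chosen channel. Then $V_T\to D(1-D)$ in probability given $\Theta=D$, so the coefficient is at least $(1-\epsilon)\lambda\sqrt{D(1-D)}$. Interactive protocols are therefore strictly better than these mixtures when $q>0$.

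For $q=0.1$, $D=0.2$ and $\epsilon=0.1$, the two coefficients are about $0.285$ and $0.305$. The release leaks $L_g\approx0.074$ nats per row, but removing the $\sqrt{\log n/n}$ term requires the coordinator to learn a further $\rho^*\approx0.28$. For $q=0$ we get $L_g+\rho^*=(1-\epsilon)\log2$, which is as much as receiving the whole dataset with probability $1-\epsilon$.

### B. Shape of the CDF Bound

**Example 2.** Keep the jump of Example 1, but let $g(D+u)=\epsilon e^{-u}$ for $u\ge0$. Now $\alpha_1=1$, so the whole function $C(\rho)$ is divided by $\sqrt2$, while $\rho^*$ is unchanged. For any source and any continuous regular $g$, we have $C\equiv0$.

## V. Proofs

We first prove two tools. Fix $D_*\in(\underline D,D_g)$ and put $\tilde L(D)=L(\max\{D,D_*\})$. This function is bounded, non-increasing and Lipschitz. For a law $Q$ on $\mathcal Z\times\hat{\mathcal X}$, define

$$
J(Q)=D_{\rm KL}(Q_{Y\hat X}\,\|\,P_Y\times Q_{\hat X}).
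$$

The function $J$ is nonnegative, convex and continuous. It equals $I_Q(Y;\hat X)$ when $Q_Z=\mu$.

**Lemma 2.** *There is a constant $c_0$ such that $J(Q)\ge\tilde L(\mathbb E_Qd)-c_0\|Q_Z-\mu\|_1$ for all $Q$. Every mechanism satisfies $\ell_n\ge\mathbb EJ(\hat P)-O(\frac{\log n}{n})$.*

*Proof:* Let $t=\|Q_Z-\mu\|_1/\min_z\mu(z)$. If $t\ge1$, the first claim follows from the boundedness of $\tilde L$. If $t<1$, then $(1-t)Q_Z\le\mu$, so some mixture $Q''=(1-t)Q+tQ'$ has $Z$-marginal $\mu$. Hence

$$
\tilde L(\mathbb E_{Q''}d)\le J(Q'')\le J(Q)+t\max J .
$$

Since $|\mathbb E_{Q''}d-\mathbb E_Qd|\le t\Delta$, the first claim follows.

Given $\hat X^n$ and $\hat P$, the sequence $Y^n$ has at most $\exp(nH_{\hat P}(Y|\hat X))$ possible values. There are polynomially many types, and $\mathbb EJ(\hat P)=H(Y)-\mathbb EH_{\hat P}(Y|\hat X)$. This gives the second claim. ∎

For a feasible mechanism, $\min\{\Xi,\overline D\}$ is stochastically dominated by $\Theta$. Couple them so that $\min\{\Xi,\overline D\}\le\Theta$. Then

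$$
\Gamma_1=J(\hat P)-\tilde L(\Xi)+c_0\|\hat P_Z-\mu\|_1,\qquad \Gamma_2=\tilde L(\Xi)-L(\Theta)
$$

are both nonnegative. Since $\mathbb E\|\hat P_Z-\mu\|_1=O(n^{-1/2})$,

$$
\ell_n+O\big(\tfrac{\log n}{n}\big)\ \ge\ \mathbb EJ(\hat P)=L_g+\mathbb E\Gamma_1+\mathbb E\Gamma_2-O(n^{-1/2}). \tag{6}
$$

**Lemma 3.** *Fix $B,\eta>0$ and a sequence $\omega_n=o(1/\delta)$. Let $S=\sum_iS_i$ be a finite sum of independent variables with $\operatorname{Var}S\le Bn$. Let $f_i$ be non-decreasing 1-Lipschitz functions with $|f_i(S_i)|\le\omega_n$ and $w^2:=\frac1n\sum_i\operatorname{Var}f_i(S_i)\ge1/B$. Then, uniformly over these choices and over $|y|\le B$,*

$$
\mathbb P\big[\,|S-\mathbb ES-yn\delta|\le\eta n\delta\,\big]\ge n^{-y^2/(2w^2)-o(1)} .
$$

*Proof:* Put $F_i=f_i(S_i)-\mathbb Ef_i(S_i)$ and $G=\sum_i\operatorname{Cov}(F_i,S_i)$. Both $f_i(s)$ and $s-f_i(s)$ are non-decreasing, so $G\ge nw^2$. Let $t=yn\delta/G$. Then $|t|\le|y|\delta/w^2$, and $tF_i\to0$ uniformly.

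Change the measure by the density $\Lambda=\prod_i(1+tF_i)$. Under the new measure, $S$ has mean $\mathbb ES+yn\delta$ and variance at most $2Bn=o(n^2\delta^2)$. The variable $\log\Lambda$ has variance $O(\log n)$ and mean

$$
\sum_i\mathbb E\big[(1+tF_i)\log(1+tF_i)\big]=(1+o(1))\frac{t^2nw^2}{2}\le\Big(\frac{y^2}{2w^2}+o(1)\Big)\log n .
$$

By Chebyshev's inequality, with new probability at least $\frac12$, the stated event holds and $\Lambda\le n^{y^2/(2w^2)+o(1)}$. Changing the measure back proves the bound. ∎

### A. Proof of Lemma 1

By (6), both $\mathbb E\Gamma_1$ and $\mathbb E\Gamma_2$ are $O(\delta)$. Since $\tilde L$ is strictly decreasing near $D_j$, given $\Theta=D_j$ we have $\Xi\to D_j$, $\hat P_Z\to\mu$ and $J(\hat P)\to L(D_j)$ in probability. Compactness gives the claim about $\hat P$.

**The distortion is rarely just above a jump.** Fix $0<\beta<\beta_j$ and put $u=n^{-(1-\beta)/2}$, so that $u\gg\delta$. If $D_j<\Xi\le D_j+u$, then $\Theta>D_j$. In that case either $\Theta\le D_j+2u$, or

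$$
\Gamma_2\ge L(D_j+u)-L(D_j+2u)=\Omega(u).
$$

The event $D_j<\Theta\le D_j+2u$ has probability $O(n^{-\beta/2})$, because $\alpha_j>\beta/(1-\beta)$. By Markov's inequality, the second alternative has probability $O(\delta/u)=n^{-\beta/2+o(1)}$. Letting $\beta\uparrow\beta_j$ gives

$$
\mathbb P[D_j<\Xi\le D_j+\delta]\le n^{-\beta_j/2+o(1)}. \tag{7}
$$

**The conditional mean keeps a margin.** Let $M_T=\mathbb E[\Xi|T]$, fix a small $\eta>0$, and define

$$
\mathcal B=\big\{|M_T-D_j|\le(\sqrt{\beta_jV_T}-3\eta)\delta\big\}.
$$

On $\mathcal B$ we have $9\eta^2\le V_T\le\Delta^2$. The number $y$ defined by $M_T+y\delta=D_j+2\eta\delta$ then satisfies $|y|/\sqrt{V_T}\le\sqrt{\beta_j}-\eta/\Delta$. Apply Lemma 3 given $T$, with each $f_i$ the identity. On $\mathcal B$ it yields

$$
\mathbb P[D_j<\Xi\le D_j+\delta\mid T]\ge n^{-(\sqrt{\beta_j}-\eta/\Delta)^2/2-o(1)} .
$$

Comparison with (7) shows that $\mathbb P[\mathcal B]\to0$.

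**The margin costs leakage.** We have $\mathbb E(\Xi-M_T)^2\le\Delta^2/n=o(\delta^2)$. Also, $\Theta=D_j$ implies $\Xi\le D_j$. So on $\{\Theta=D_j\}$, outside an event of vanishing probability,

$$
\Xi\le D_j-(\sqrt{\beta_jV_T}-4\eta)\delta .
$$

By monotonicity and convexity of $L$, this implies $\Gamma_2\ge\lambda_j(\sqrt{\beta_jV_T}-4\eta)\delta$. Use $\Gamma_2\ge0$ everywhere else, substitute in (6), and let $\eta\downarrow0$. This proves (5). ∎

### B. Proof of Theorem 1

Let $\mathcal R$ be the set of triples

$$
\big(P_{Z\hat X},\ I(Y;U|\hat X),\ \mathbb E\operatorname{Var}(d|\hat X,U)\big),
$$

where $U$ is finitely valued and $Z$ has any law on $\mathcal Z$. Replace the middle coordinate by $H(Y|\hat X,U)$. The triple then becomes an average of a continuous function of $(\hat x,P_{Z|\hat x,u})$, and every finite average occurs. These modified triples form the convex hull of a compact set in finite dimension. The set $\mathcal R$ is a continuous image of that hull. Hence $\mathcal R$ is compact, and so is $\mathcal K(D)$.

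**Converse.** Pass to a subsequence attaining $\liminf(\ell_n-L_g)/\delta$. We may assume this is finite, so Lemma 1 applies to the transcript.

For each value of $T$, let $U$ be uniform on $\{1,\dots,n\}$, and let $(Z,\hat X)$ have the conditional law of $(Z_U,\hat X_U)$. This defines a point $(Q_T,r_T,V_T)\in\mathcal R$ with $Q_T=\mathbb E[\hat P|T]$. Given $T$, the rows are independent and $\hat X^n$ is fixed. Therefore

$$
r_T=\tfrac1nD_{\rm KL}(P_{Y^n|T}\|P_{Y^n})-J(Q_T),\qquad \mathbb E\|\hat P-Q_T\|_1=O(n^{-1/2}).
$$

By uniform continuity of $J$ and by (6),

$$
\mathbb Er_T=\ell_n+\tau_n-\mathbb EJ(\hat P)+o(1)\le\rho+o(1).
$$

Given $\Theta=D_j$, Lemma 1 shows that $Q_T$ approaches $\mathcal O(D_j)$ in probability. By compactness of $\mathcal R$, the bounded vector $(r_T,\sqrt{V_T})$ then approaches the convex set $\mathcal K(D_j)$. Along a further subsequence, its conditional mean converges to some $(r_j,\sigma_j)\in\mathcal K(D_j)$. Since $r_T\ge0$, we have $\sum_jp_jr_j\le\rho$. Now (5) proves (a).

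**Achievability.** Fix $0<\eta<\min\{\Delta/2,\,D_g-D_*\}$ and put $h=\Delta\delta$. Write each optimizer $(r_j,\sigma_j)$ of (3) as a finite convex combination of pairs of the form (2).

*Step 1: a two-round protocol for one jump.* Take one such pair $(r,\sigma)$ at $D_j$, with its channel $P_{\hat XU|Z}$. Put $a=\sqrt{\beta_j}\,\sigma+2\eta$, $n_2=\lceil n^{2/3}\rceil$ and $n_1=n-n_2$.

The first $n_1$ users send $(\hat X_i,U_i)$. The coordinator computes

$$
F=\sum_{i\le n_1}\big(\mathbb E[d(X_i,\hat X_i)\mid\hat X_i,U_i]-D_j\big),\qquad K=\min\Big\{n_2,\Big\lceil\frac{(F+an\delta)_+}{\eta}\Big\rceil\Big\}.
$$

The next $K$ users send outputs of $P^*_{D_j-\eta}$, and the rest send outputs of $P^*_{D_j}$. Then

$$
n(\Xi-D_j)=F-\eta K+G_1+G_2 .
$$

Here $G_1$ is the sum of the $n_1$ residuals $d(X_i,\hat X_i)-\mathbb E[d(X_i,\hat X_i)|\hat X_i,U_i]$, which are i.i.d. with variance $\sigma^2$. The term $G_2$ is the second-round distortion, centered given $K$.

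By Hoeffding's inequality, except with probability $e^{-\Omega(n^{1/3})}$, we have both $\eta K\ge F+an\delta$ and $G_2\le\eta n\delta$. In that case

$$
n(\Xi-D_j)\le G_1-(\sqrt{\beta_j}\,\sigma+\eta)n\delta .
$$

Apply Bernstein's inequality to $G_1$, and also Hoeffding's inequality given the messages. For some $\xi>0$ common to the finitely many pairs, and for large $n$,

$$
\mathbb P[\Xi>D_j]\le n^{-(\beta_j+\xi)/2},\qquad \mathbb P[\Xi>D_j+h]=O(n^{-2}). \tag{8}
$$

The second round depends on the first only through $K$. Also $\eta\,\mathbb EK\le an\delta+O(\sqrt n)$. With $\lambda_j(\eta)=(L(D_j-\eta)-L(D_j))/\eta$, the chain rule gives

$$
\begin{aligned}
\tfrac1nI(Y^n;\hat X^n,K)&\le L(D_j)+\frac{\eta\lambda_j(\eta)\mathbb EK+\log(n_2+1)}{n}\\
&\le L(D_j)+\lambda_j(\eta)a\delta+o(\delta).
\end{aligned}\tag{9}
$$

The same bound with $r$ added holds for $\frac1nI(Y^n;T)$.

Let $\Pi_j$ be the protocol whose seed picks the pair according to the convex combination. It satisfies (8). Its leakages satisfy the bounds just given, with $(r,\sigma)$ replaced by $(r_j,\sigma_j)$.

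*Step 2: the mixture.* If $\alpha_j=\infty$, put $u_j=0$. Otherwise choose $s_j\in(1-\beta_j,1)$ with $\alpha_js_j<\beta_j+\xi$, which is possible because $\alpha_j(1-\beta_j)=\beta_j$. Put $u_j=n^{-s_j/2}$. For finite $\alpha_j$, Definition 3 gives

$$
\mathbb P[D_j+h<\Theta\le D_j+u_j]=n^{-\alpha_js_j/2+o(1)}\gg n^{-(\beta_j+\xi)/2}, \tag{10}
$$

$$
u_j\,\mathbb P[D_j<\Theta\le D_j+u_j]=n^{-(1+\alpha_j)s_j/2+o(1)}=o(\delta). \tag{11}
$$

Apart from its atoms $D_1,\dots,D_k,\overline D$, the law of $\Theta$ has a density $\varphi$. By Lebesgue's differentiation theorem and Egorov's theorem, there is a compact set $A$ with the following properties:

- It avoids the atoms and carries all but at most $\eta$ of the mass of $\varphi$.
- On $A$, the density $\varphi$ is bounded above and away from zero.
- Uniformly for $x\in A$, we have $h^{-1}\int_{x-2h}^{x+2h}|\varphi-\varphi(x)|\to0$.

The seed draws $\Theta$, and the users proceed as follows.

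1. If $\Theta\in[D_j,D_j+u_j]$, they run $\Pi_j$.
2. If $\Theta\in A\cup\{\overline D\}$, they all apply $P^*_{\Theta-2\eta\delta}$.
3. Otherwise they all apply $P^*_{\Theta-h}$.

These cases are disjoint for large $n$.

*Step 3: feasibility.* For $D<\overline D$,

$$
\mathbb P[\Xi>D]-g(D)=\mathbb P[\Theta\le D<\Xi]-\mathbb P[\Xi\le D<\Theta]. \tag{12}
$$

By (8) and Hoeffding's inequality, the first term on the right is $O(n^{-2})$ except in two situations, which exclude each other for large $n$.

- Suppose $D\in[D_j,D_j+h]$. The first term is at most $n^{-(\beta_j+\xi)/2}+O(n^{-2})$. If $\alpha_j=\infty$, this is $o(\delta)$. Otherwise the second term is at least $1-o(1)$ times the probability in (10), so (12) is at most $O(n^{-2})$.
- Suppose $A$ meets $[D-h,D]$. Then $\mathbb P[D-h\le\Theta\le D]=O(\delta)$ and $\mathbb P[D<\Theta\le D+\eta\delta]=\Omega(\delta)$. For $\Theta$ in either interval, the mean distortion is at most $D-\eta\delta$, so $\mathbb P[\Xi>D\mid\Theta]=o(1)$. Again (12) is at most $O(n^{-2})$.

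For $D\ge\overline D$, we have $\mathbb P[\Xi>D]\le\mathbb P[\Xi>\Theta]=o(1)$, which is eventually below $g(D_{\max})>0$. Thus $\mathbb P[\Xi>D]\le g(D)+e_n$ for all $D$, where $e_n=o(\delta)$.

To remove $e_n$, let the seed instruct all users, with probability $t=2e_n/g(D_{\max})$, to apply $P^*_{D_*}$ instead. For $D\ge D_g$, the tail probability becomes at most

$$
(1-t)g(D)+e_n+o(t)\le g(D).
$$

For $D<D_g$ the constraint is vacuous. The change adds $o(\delta)$ to the leakage.

*Step 4: leakage.* Conditioning on the independent seed can only increase mutual information. Cases 2 and 3 add $O(\eta)\delta$ to $\mathbb EL(\Theta)$, with a constant independent of $\eta$. By (9) and (11),

$$
\ell_n\le L_g+\delta\Big[\sum_jp_j\lambda_j(\eta)\sqrt{\beta_j}\,\sigma_j+O(\eta)\Big]+o(\delta).
$$

The same bound with $\sum_j(p_j+o(1))r_j$ added holds for $\ell_n+\tau_n$. Since (6) gives $\ell_n\ge L_g-o(1)$, we obtain $\limsup\tau_n\le\rho$. Letting $\eta\downarrow0$ sufficiently slowly proves (b).

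When $\rho=0$, every $r_j$ is zero, which gives the upper bound in (c). By (6), nearly optimal protocols in (c) then have $\tau_n\to0$. So (a) gives the matching lower bound. ∎

### C. Proof of Theorem 2

A point of $\mathcal K(D)$ with $r=0$ is a combination of pairs (2) in which $U$ and $Y$ are independent given $\hat X$. Take such a pair and condition on $\hat X=\hat x$. Given $U$, let $d_y$ and $d'_{y'}$ be independent with laws $P_{d|y,\hat x,U}$ and $P_{d|y',\hat x,U}$. Then

$$
\operatorname{Var}(d\mid\hat x,U)=\tfrac12\sum_{y,y'}Q(y|\hat x)Q(y'|\hat x)\,\mathbb E\big[(d_y-d'_{y'})^2\mid U\big].
$$

After averaging over $U$, the pair $(d_y,d'_{y'})$ is a coupling of $Q_{d|y,\hat x}$ and $Q_{d|y',\hat x}$. Hence $\sigma^2\ge v(D)$.

For equality, draw $U$ uniformly from the interval of quantile levels that $Q_{d|Y,\hat X}$ assigns to the observed $d$. Then $U$ is uniform on $[0,1]$ and independent of $(Y,\hat X)$. All the couplings above are monotone, hence optimal for $\mathcal W_2$. The quantile functions have finitely many steps, so $U$ can be replaced by the index of its cell in a finite partition. This proves the formula for $C(0)$.

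Next, $C(\rho)=0$ requires every $\sigma_j$ to vanish. A pair (2) has $\sigma=0$ exactly when $d$ is a function of $(\hat X,U)$. In that case $r\ge I(Y;d|\hat X)$, with equality for $U=d$. This gives the threshold $\rho^*$.

Finally, let $X=Y$ and $Q\in\mathcal O(D_j)$. This law minimizes $I(X;\hat X)+\lambda_j\mathbb Ed$, so the Gibbs variational principle gives $Q(\hat x|x)\propto Q(\hat x)e^{-\lambda_jd(x,\hat x)}$. Suppose that $I(X;d|\hat X)=H(d|\hat X)=0$. Then $d(x,\hat x)$ does not depend on $x$ whenever $Q(\hat x)>0$. So $\hat X$ is independent of $X$, contradicting $L(D_j)>0$. Since $\mathcal O(D_j)$ is compact, $\rho^*>0$. ∎

### D. Proof of Theorem 3

Note that $1/b=(\kappa+o(1))\delta$. Within the block of curator $i$, let $N_i$, $K_i$ and $S_i$ count the positions where $X\ne Y$, $\hat X\ne Y$ and $\hat X\ne X$, respectively. Put

$$
E_i=N_i+S_i-K_i\in[0,2b],\qquad \bar N_i=\frac{N_i-bq}{\sqrt b},\quad \bar K_i=\frac{K_i-bp}{\sqrt b},\quad \bar S_i=\frac{S_i-bD}{\sqrt b}.
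$$

Then $\bar K_i=\bar S_i+\bar N_i-E_i/\sqrt b$.

Let $\mathrm{Bin}$ be the Binomial($b,p$) law. For any law $P$ on $\{0,1\}^b$ with Hamming weight $K$,

$$
\begin{aligned}
b\log2-H(P)&=bL(D)-\lambda(\mathbb EK-bp)+D_{\rm KL}\big(P\,\|\,\mathrm{Bern}(p)^b\big)\\
&\ge bL(D)-\lambda(\mathbb EK-bp)+D_{\rm KL}(P_K\|\mathrm{Bin}).
\end{aligned}\tag{13}
$$

Equality holds if $P$ is exchangeable.

**Converse.** Given $T$, the blocks are independent. Write $\mathbb E_T$ for conditional expectation, and define

$$
\ell_T=\tfrac1nD_{\rm KL}(P_{Y^n|T}\|P_{Y^n}),\qquad M=\mathbb E_T\Xi,\qquad \pi=\mathbb P[\Xi\le D\mid T],
$$

$$
e_T=\Big|\tfrac1n\sum_i\mathbb E_TN_i-q\Big|,\qquad R=\tfrac1m\sum_i\big[D_{\rm KL}(P_{K_i|T}\|\mathrm{Bin})+\lambda\,\mathbb E_TE_i\big].
$$

Applying (13) to $Y^b\oplus\hat X^b$ in each block gives

$$
\ell_T+\lambda e_T\ge L(D)+\lambda(D-M)+R/b. \tag{14}
$$

Call $T$ *typical* if $\frac1m\sum_i\mathbb E_T\bar N_i^2\le\sigma_q^2+(\log n)^{-1/4}$. Unconditionally, the variables $\bar N_i^2$ are i.i.d. with mean $\sigma_q^2$ and bounded variance. By Chebyshev's inequality, $T$ is atypical with probability $O(\sqrt{\log n}/m)=o(\delta)$. Also $\mathbb Ee_T\le n^{-1/2}$ and $\mathbb E\pi\ge1-\epsilon$.

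It therefore suffices to show that, for each $0<c'<c(\kappa)$ and all large $n$, every typical transcript satisfies

$$
\ell_T+\lambda e_T\ge\pi\,\big(L(D)+c'\delta\big)-1/n. \tag{15}
$$

Suppose that (15) fails along a sequence of typical transcripts.

*Step 1: bounds on $M$, $R$ and $\pi$.* The failure implies $\pi\ge1/n$. Hoeffding's inequality over the blocks then gives $M\le D+o(1)$. By (14), the failure also implies

$$
\lambda(D-M)+R/b+(1-\pi)L(D)\le c'\delta. \tag{16}
$$

Hence $\pi\to1$.

We use the Donsker–Varadhan inequality $D_{\rm KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$. Hoeffding's lemma gives $\mathbb E_{\rm Bin}e^{\bar K^2}\le\sqrt2$, so $\mathbb E_T\bar K_i^2\le D_{\rm KL}(P_{K_i|T}\|\mathrm{Bin})+1$. Together with $E_i^2/b\le2E_i$ and typicality, this yields

$$
\tfrac1m\sum_i\mathbb E_T\bar S_i^2=O(1+R). \tag{17}
$$

Thus $\operatorname{Var}(\Xi|T)=O(1+R)/n$. As $\pi\ge\frac12$, Chebyshev's inequality gives $M-D\le o(\delta)(1+R)$. Substituting in (16), we find $R=O(1)$ and $1-\pi=O(\delta)$. Along a subsequence,

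$$
(D-M)/\delta\to a\ge0,\qquad R\to R_\infty,\qquad \lambda a+\kappa R_\infty\le c'. \tag{18}
$$

*Step 2: a small margin forces a small variance.* Let $\chi$ clip its argument to $[-A,A]$, for a fixed number $A>0$. Put

$$
a_i=\mathbb E_T\chi(\bar S_i),\qquad w^2=\tfrac1m\sum_i\operatorname{Var}(\chi(\bar S_i)\mid T).
$$

We claim that $\limsup w\le a$. Otherwise $w\ge a+3\eta$ infinitely often, for some $\eta>0$. Apply Lemma 3 with $f_i(S_i)=\sqrt b\,\chi(\bar S_i)$ and $y=a+2\eta$. Its hypotheses hold by (17) and because $\sqrt b\,\delta\to0$. It gives $1-\pi\ge n^{-1/2+\Omega(1)}$, contradicting $1-\pi=O(\delta)$.

For fixed $B>0$, put $G_i=\min\{|\bar K_i-a_i|,B\}$. Then

$$
G_i\le|\chi(\bar S_i)-a_i|+|\bar N_i|+B\,\mathbf 1(|\bar S_i|>A)+\min\{E_i/\sqrt b,B\}.
$$

The square of the last term is at most $BE_i/\sqrt b$. By Minkowski's inequality, (17) and $R=O(1)$,

$$
u:=\Big(\tfrac1m\sum_i\mathbb E_TG_i^2\Big)^{1/2}\le a+\sigma_q+O(B/A)+o(1).
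$$

*Step 3: a small variance costs leakage.* Fix $\theta>0$, and apply the Donsker–Varadhan inequality with $f=-\theta G_i^2/(2\sigma_p^2)$. By the central limit theorem, uniformly in $a_i\in[-A,A]$,

$$
\mathbb E_{\rm Bin}\,e^{-\theta(\bar K-a_i)^2/(2\sigma_p^2)}\le(1+\theta)^{-1/2}+o(1).
$$

Therefore

$$
R\ge-\frac{\theta u^2}{2\sigma_p^2}-\log\Big[(1+\theta)^{-1/2}+e^{-\theta B^2/(2\sigma_p^2)}+o(1)\Big].
$$

Let $n$, then $A$, then $B$ tend to infinity. With $s=(a+\sigma_q)/\sigma_p$, we obtain

$$
R_\infty\ge\tfrac12\log(1+\theta)-\tfrac12\theta s^2\qquad\text{for all }\theta>0 .
$$

This excludes $s=0$. If $0<s<1$, the choice $\theta=s^{-2}-1$ gives $R_\infty\ge\psi(s)$, so $\lambda a+\kappa R_\infty\ge c(\kappa)$. If $s\ge1$, then $\lambda a\ge\lambda(\sigma_p-\sigma_q)\ge c(\kappa)$. Both cases contradict (18), which proves (15).

**Achievability.** The minimizer $s$ in the definition of $c(\kappa)$ satisfies $\sigma_q/\sigma_p\le s<1$. Put $\theta=s^{-2}-1$, and fix $a>w>s\sigma_p-\sigma_q$.

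Let $K$ have density proportional to $\exp\big(-\theta(\bar K-x_b)^2/(2\sigma_p^2)\big)$ with respect to $\mathrm{Bin}$. For a fixed center $x$, the mean of $\bar K$ tends to $\theta x/(1+\theta)$, and this mean is continuous and increasing in $x$. We can therefore choose $x_b\to0$ so that $\mathbb EK=bp-ab\delta$. The density is uniformly bounded, and the central limit theorem gives

$$
\bar K\Rightarrow\mathcal N(0,s^2\sigma_p^2),\qquad D_{\rm KL}(P_K\|\mathrm{Bin})\to\psi(s).
$$

Each curator draws $K_i$ from this law, monotonically coupled with $N_i$. It releases $X^b$ after flipping $(K_i-N_i)_+$ positions, chosen uniformly among those where $X=Y$.

The vector $\hat X^b\oplus Y^b$ is exchangeable and independent of $Y^b$. Its weight equals $K_i$ except with probability $e^{-\Omega(b)}$, and this exception changes its entropy by $o(1)$. By (13), the leakage per row is

$$
L(D)+\big(\lambda a+\kappa\psi(s)+o(1)\big)\delta .
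$$

Let $\zeta_i$ be $\bar K_i-\bar N_i$ minus its mean. These variables have uniformly sub-Gaussian tails. By the monotone coupling, their variance tends to $(s\sigma_p-\sigma_q)^2<w^2$. Hence $\log\mathbb Ee^{t\zeta_i}\le t^2w^2/2$ for all sufficiently small $t$, uniformly in large $b$. Chernoff's bound with $t=aw^{-2}\sqrt{\log n/m}\to0$ gives

$$
e_n:=\mathbb P[\Xi>D]\le\mathbb P\Big[\sum_i\zeta_i>a\sqrt{m\log n}\Big]+me^{-\Omega(b)}\le n^{-a^2/(2w^2)}+me^{-\Omega(b)}=o(\delta).
$$

Let the seed run this scheme with probability $(1-\epsilon)/(1-e_n)$, and otherwise release a constant. The tail constraint then holds. Letting $a\downarrow s\sigma_p-\sigma_q$ completes the proof. ∎

## VI. Conclusion

For finite sources and regular bounds $g$, the best coefficient of $\sqrt{\log n/n}$ over interactive protocols with trust rate $\rho$ is $C(\rho)$. When $\rho^*>0$, the order of the remainder in [1] can be improved only by a coordinator who learns linearly more than the public. For the DSBS under one tail constraint and public communication, the coefficient passes through a transition at order $\sqrt{n\log n}$ curators.

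We have not determined the lower-order terms, including the leading correction when $C(\rho)=0$. Bounds $g$ with a singular continuous part, and the analogue of Theorem 3 for general sources, are also not treated here.
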